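# On the Curse of Memory and the Cost of Horizon in Future-dependent Value Functions for OPE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in POMDPs with large observation spaces and a memoryless behavior policy. Zhang and Jiang (2024) proved a polynomial guarantee for future-dependent value functions under belief and outcome coverage. Their bound multiplies the squared horizon $H^2$ by the action-coverage coefficient $C_\mu$, depends on the range of the value function, and can be exponential when the target policy has memory. We improve it in all three respects. The factor $H^2C_\mu$ in the sample complexity becomes $H(H+C_\mu)$. The range can be replaced by a second moment. Targets with arbitrary memory need belief coverage only on the original latent space, and the number of memory states enters through its logarithm. A lower bound shows that the dependence on horizon, value range and coverage is optimal up to a factor $\log^2H$. Our analysis also replaces the coverage factor in the known guarantee for maximum likelihood estimation by its square root.

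## 1 Introduction and Related Works

In off-policy evaluation (OPE), episodes logged by a behavior policy $\pi_b$ are used to predict the return of a target policy $\pi_e$. Importance sampling (Precup et al., 2000) needs almost no structure, but its variance can be exponential in the horizon $H$. In MDPs one can pay for a ratio of state distributions instead (Liu et al., 2018). This does not help directly in a POMDP, where the observable Markov state is the whole history.

Uehara et al. (2023) proposed *future-dependent value functions* (FDVFs), which represent latent values by functions of the observed future. Zhang and Jiang (2024) identified *belief coverage* and *outcome coverage* as conditions under which FDVFs give a polynomial bound for memoryless policies. They handle policies with memory by adding the memory to the latent state. This can make belief coverage exponentially large, which they call the *curse of memory*.

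Later work has addressed this curse in two ways. Zhu and Lu (2026) assume that the policy is stable or forgets quickly. Zhang and Jiang (2025) allow any target but require a realizable class of POMDP models, and their sample complexity is a high power of the coverage coefficients. They also show that any algorithm querying $\pi_e$ only on logged histories needs exponentially many episodes. We ask: *can value functions alone evaluate a target with arbitrary memory, and how many episodes are needed under belief and outcome coverage?*

Our contributions are as follows.

1. **A stronger main theorem (Section 4).** We test each logged transition at every memory state of the target, including states that the logged history did not produce. The resulting bound holds for all targets and can use second moments in place of ranges. For memoryless targets it saves a factor of order $\min\{H,C_\mu\}$ in samples over Theorem 7 of Zhang and Jiang (2024), under the same assumptions.
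2. **Guarantees with no dependence on memory size (Section 5).** These hold with a weight class or a model class. The second improves Theorem 5 of Zhang and Jiang (2025) for the same algorithm.
3. **A nearly matching lower bound (Section 6).** It holds for memoryless policies and two known candidate models.

The table lists sample complexities for accuracy $\epsilon$, omitting $\epsilon^{-2}$ and the logarithm of the class sizes. In the second row, our logarithm also includes the memory size. The symbols are defined in Sections 2–5.

| Setting | Previous bound | This paper |
|---|---|---|
| Memoryless target, value classes | $H^4C_\mu\, C_{\mathcal H}(C_{\mathcal F,\infty}+1)^2$ | $H^3(H+C_\mu)\,C_{\mathcal H}(C_{\mathcal F,\infty}+1)^2$ |
| Any target, value classes | $H^2C_\mu B^2C_{\rm aug}$, where $C_{\rm aug}$ can be $A^{H-1}$ | $H(H+C_\mu)B^2C_{\mathcal H}$, where $C_{\mathcal H}\le C_{\rm unif}$ |
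| Any target, model class | $H^4C_{\mathcal A}^2C_{\rm unif}^2C_{\mathcal F}^4$ | $H^3(H+C_{\mathcal A})C_{\rm unif}C_{\mathcal F}^2$ |
| Lower bound | | $H(H/\log^2H+C_\mu)B^2C_{\mathcal H}$ |

Appendix A discusses further related work and the origin of the tools we use.

## 2 Preliminaries

**POMDP Setup.** The horizon is $H$. At step $h$ there are finite sets $\mathcal S_h$ of latent states and $\mathcal O_h$ of observations, of sizes at most $S$ and $O$. There are $A$ actions. An episode starts at $s_1\sim d_1$ and evolves by $o_h\sim\mathbb O(\cdot|s_h)$, $r_h=R(o_h,a_h)\in[0,1]$ and $s_{h+1}\sim\mathbb T(\cdot|s_h,a_h)$. The *history* at step $h$ is $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$, and the *future* is $f_h=(o_h,a_h,\dots,o_H,a_H)$.

**Policies and Memory.** The behavior policy $\pi_b(a|o)$ is memoryless. The target $\pi_e(a|m,o)$ has a memory in a finite set $\mathcal M_h$, with $\mathcal M_1=\{m_1\}$ and update rule $m_{h+1}=\mathsf U(m_h,o_h,a_h)$. Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_H$. A memoryless target has $|\mathcal M|=1$. Every history-dependent target can be represented with $m_h=\tau_h$, and then $\log|\mathcal M|\le H^2\log(OA)$.

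Let $V_{\mathcal S}(m,s)\in[0,H]$ be the expected remaining return of $\pi_e$ from memory $m$ and state $s$. Let $\mathbf d_h(m)\in\mathbb R^{\mathcal S_h}$ have entries $\Pr_{\pi_e}(m_h=m,s_h=s)$.

**Off-policy Evaluation.** We observe $n$ independent episodes of $\pi_b$ and estimate $J(\pi_e)=\mathbb E_{\pi_e}\sum_hr_h$. We write $\mathbb E_b$ for expectation under $\pi_b$. The following is assumed throughout.

**Assumption 1 (Action coverage).** Both policies and $\mathsf U$ are known, and $\mu(m,o,a):=\pi_e(a|m,o)/\pi_b(a|o)\le C_\mu$, with $0/0=0$.

**Belief and Outcome Matrices.** The belief $\mathbf b(\tau_h)$ is the law of $s_h$ given $\tau_h$. The outcome vector $\mathbf u(f_h)$ has entries $\Pr_{\pi_b}(f_h|s_h=s)$, and $Z(f_h)$ is their sum. Define
$$\Sigma_{\mathcal H,h}=\mathbb E_b[\mathbf b(\tau_h)\mathbf b(\tau_h)^\top],\qquad \Sigma_{\mathcal F,h}=\sum_{f_h:Z(f_h)>0}\frac{\mathbf u(f_h)\mathbf u(f_h)^\top}{Z(f_h)}.$$
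The uniform coefficients of Zhang and Jiang (2025) are $C_{\rm unif}=\max_h1/\lambda_{\min}(\Sigma_{\mathcal H,h})$, $C_{\mathcal A}=\max_{o,a}1/\pi_b(a|o)$, and a bound $C_{\mathcal F}$ on the induced norms $\|\Sigma_{\mathcal F,h}^{-1}\|_1$. One can always take $C_\mu\le C_{\mathcal A}$.

**Other Notation.** We write $\|v\|_\Sigma^2=v^\top\Sigma v$. We let $\|x\|_{\Sigma^{-1}}=\sup\{x^\top v:\|v\|_\Sigma\le1\}$, which is also defined for singular $\Sigma$. For a function $\xi$ of histories, $\|\xi\|^2=\sum_h\mathbb E_b[\xi(\tau_h)^2]$. The squared Hellinger distance is $D^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The letter $c$ denotes positive absolute constants, and $\delta\in(0,1/2]$.

## 3 Future-dependent Value Functions with Memory

We use the memory-dependent FDVFs of Uehara et al. (2023) and Zhang and Jiang (2024). All value functions are zero at step $H+1$.

**Definition 1 (FDVF).** A function $V_{\mathcal F}(m,f_h)$ is an FDVF if $\mathbb E_b[V_{\mathcal F}(m,f_h)\mid s_h=s]=V_{\mathcal S}(m,s)$ for all $h$, $m\in\mathcal M_h$ and $s\in\mathcal S_h$.

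Those works evaluate the Bellman residual at the memory computed from the logged history. We treat the memory as a free argument.

**Definition 2 (Counterfactual residuals).** For a function $V$ and any $m\in\mathcal M_h$, let
$$G_h^V(m)=\mu(m,o_h,a_h)\big[r_h+V(\mathsf U(m,o_h,a_h),f_{h+1})\big]-V(m,f_h).$$
Let $(\mathcal BV)(m,s)=\mathbb E_b[G_h^V(m)\mid s_h=s]$. For $\mathbf m=(m_1,\dots,m_H)\in\mathcal M$, let $g_{V,\mathbf m}(\tau_h)=\mathbb E_b[G_h^V(m_h)\mid\tau_h]$, set to zero on histories of probability zero.

The variable $G^V_h(m)$ can be computed from any logged episode. Given $s_h$, the logged future is independent of the logged past, so it is a valid continuation for every memory.

**Lemma 1.** Every FDVF satisfies $\mathcal BV_{\mathcal F}=0$. For every $V$, we have $g_{V,\mathbf m}(\tau_h)=\langle\mathbf b(\tau_h),\mathcal BV(m_h,\cdot)\rangle$ almost surely, and
$$J(\pi_e)-\mathbb E_b[V(m_1,f_1)]=\sum_{h}\sum_{m\in\mathcal M_h}\langle\mathbf d_h(m),\mathcal BV(m,\cdot)\rangle .$$

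The proof is in Appendix B.

**Finite Sample Learning.** The learner has a finite class $\mathcal V$ of value functions and a finite class $\Xi$ of functions of histories.

**Assumption 2 (Realizability).** $\mathcal V$ contains an FDVF.

**Assumption 3 (Bellman completeness).** For all $V\in\mathcal V$ and $\mathbf m\in\mathcal M$, some $\xi\in\Xi$ has $\|\xi-g_{V,\mathbf m}\|\le\sqrt H\,\epsilon_\Xi$.

For a memoryless target and $\epsilon_\Xi=0$, these are the assumptions of Zhang and Jiang (2024). By Lemma 1, every $g_{V,\mathbf m}$ is linear in the belief at each step. A net of such linear functions therefore serves all memories at once.

With $C_\Xi=\max_{\xi\in\Xi}\|\xi\|_\infty$, we measure the scale of the classes in two ways:
$$B=\max\Big\{1,C_\Xi,\max_{V\in\mathcal V}\|V\|_\infty\Big\},\qquad \sigma=\max\Big\{1,C_\Xi,\max_{V\in\mathcal V,h,m,s}\mathbb E_b[V(m,f_h)^2|s_h=s]^{1/2}\Big\}\le B .$$

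The result we improve is the following. Here $C_{\mathcal H,2}=\max_h\|\mathbf d_h\|^2_{\Sigma_{\mathcal H,h}^{-1}}$. The constant $C_{\mathcal F,\infty}$ is the $L_\infty$ outcome coverage coefficient of that paper, which yields an FDVF bounded by $HC_{\mathcal F,\infty}$.

**Theorem 2 (Zhang and Jiang, 2024, Theorem 7).** Let $\pi_e$ be memoryless, and assume that paper's invertibility conditions. Let Assumptions 2 and 3 hold with $\epsilon_\Xi=0$. Suppose the ranges of the classes are comparable to that of the FDVF just mentioned, so that $B\le cH(C_{\mathcal F,\infty}+1)$. With probability at least $1-\delta$, the minimax estimator has error at most
$$cH^2(C_{\mathcal F,\infty}+1)\sqrt{C_{\mathcal H,2}\,C_\mu\log(|\mathcal V||\Xi|/\delta)/n}.$$

This leaves three questions.

1. **(Q1)** What should replace $C_{\mathcal H,2}$ when the target has memory?
2. **(Q2)** Must the FDVF have a small range?
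3. **(Q3)** Is the dependence on $H$ and $C_\mu$ optimal?

## 4 Counterfactual Coverage and the Main Guarantee

### 4.1 Belief Coverage on the Original Latent Space

We begin with Q1. Adding the memory to the state turns $C_{\mathcal H,2}$ into
$$C_{\rm aug}=\max_h\min\Big\{\mathbb E_b[w(\tau_h)^2]:\ \mathbb E_b\big[w(\tau_h)\mathbf 1\{m(\tau_h)=m\}\mathbf b(\tau_h)\big]=\mathbf d_h(m)\ \ \forall m\Big\},$$
where $m(\tau_h)$ is the memory produced by $\tau_h$. Each memory must thus be covered by the logged histories that produce it. Counterfactual residuals allow all histories to contribute.

**Assumption 4 (Counterfactual belief coverage).** The following coefficient is finite:
$$C_{\mathcal H}:=\max_h\Big(\sum_{m\in\mathcal M_h}\|\mathbf d_h(m)\|_{\Sigma_{\mathcal H,h}^{-1}}\Big)^2 .$$

**Proposition 3.** For every target, $1\le C_{\mathcal H}\le\min\{C_{\rm unif},\,S\,C_{\rm aug}\}$. For a memoryless target, $C_{\mathcal H}=C_{\mathcal H,2}$.

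**Example 1.** Let $\pi_b$ be uniform and $\pi_e$ deterministic, with $m_h=\tau_h$. The constraint in $C_{\rm aug}$ forces $w$ to be the cumulative importance weight. Hence $C_{\rm aug}=A^{H-1}$ in every POMDP, including those with $C_{\rm unif}=O(1)$. In the latter, $C_{\mathcal H}=O(1)$.

The coefficient converts observable residuals into evaluation error.

**Lemma 4.** For every $V$, $\ |J(\pi_e)-\mathbb E_b[V(m_1,f_1)]|\le\sqrt{HC_{\mathcal H}}\,\max_{\mathbf m\in\mathcal M}\|g_{V,\mathbf m}\|$.

All proofs for this section are in Appendix C.

### 4.2 Fluctuations of the Summed Residual

Residuals at different steps share a future, so they need not be uncorrelated. The proof of Theorem 2 therefore multiplies a per-step variance of order $C_\mu$ by $H$. The action ratios, however, do have a martingale structure: their sum over an episode is of order $H+C_\mu$. The next lemma uses this. Define
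$$\nu^2=\min\Big\{B^2(H+C_\mu),\ \ \sigma^2\big(H+C_\mu\min\{H,\log(en)\}\big)\Big\}.$$
For a function $w(\tau_h,m)$, let $|w|_h=\sum_{m}|w(\tau_h,m)|$ and $\|w\|^2=\sum_h\mathbb E_b|w|_h^2$, and let
$$\phi(V,w)=\sum_h\sum_{m\in\mathcal M_h}w(\tau_h,m)\,G_h^V(m).$$

**Lemma 5.** The following hold in any POMDP.

1. If $\|V\|_\infty\le B$ and $B\ge1$, then $\mathbb E_b[\phi(V,w)^2]\le20B^2(H+C_\mu)\|w\|^2$.
2. If $V\in\mathcal V$ and $\bar\phi$ is the average of $\phi(V,w)$ over $N\le n$ episodes, then $\mathbb E|\bar\phi-\mathbb E_b\phi|\le c\nu\|w\|/\sqrt N$.

### 4.3 Algorithm and Guarantee

Let $K$ be the smallest odd integer that is at least $8\log(2|\mathcal V||\Xi||\mathcal M|/\delta)$. We assume $n\ge K$, since otherwise the bound below is trivial. Form $K$ disjoint blocks of $N=\lfloor n/K\rfloor$ episodes, and let $\mathrm{MoM}[\cdot]$ be the median of the block averages. The estimator is
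$$\widehat V=\arg\min_{V\in\mathcal V}\max_{\xi\in\Xi,\,\mathbf m\in\mathcal M}\mathrm{MoM}\Big[\sum_h\Big(\xi(\tau_h)G_h^V(m_h)-\tfrac12\xi(\tau_h)^2\Big)\Big],\qquad \widehat J=\mathrm{MoM}\big[\widehat V(m_1,f_1)\big].$$
This is the minimax loss of Uehara et al. (2023), with a robust mean and a maximum over memories. It does not need to know $B$, $\sigma$ or $C_{\mathcal H}$.

**Theorem 6 (Main theorem).** Under Assumptions 1–4, with probability at least $1-\delta$,
$$|\widehat J-J(\pi_e)|\le c\,\nu\sqrt{\frac{H\,C_{\mathcal H}\log(|\mathcal V||\Xi||\mathcal M|/\delta)}{n}}+3H\sqrt{C_{\mathcal H}}\;\epsilon_\Xi .$$

Under the hypotheses of Theorem 2, the error is therefore at most
$$cH^{3/2}(C_{\mathcal F,\infty}+1)\sqrt{C_{\mathcal H,2}\,(H+C_\mu)\log(|\mathcal V||\Xi|/\delta)/n}.$$

To answer Q2, we apply the weighted least-norm construction of Zhang and Jiang (2024) to each memory separately.

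**Proposition 7.** Suppose each $\Sigma_{\mathcal F,h}$ is invertible. Then $V_{\mathcal F}(m,f_h)=\mathbf u(f_h)^\top\Sigma_{\mathcal F,h}^{-1}V_{\mathcal S}(m,\cdot)/Z(f_h)$, with $0/0=0$, is an FDVF. It satisfies
$$\mathbb E_b[V_{\mathcal F}(m,f_h)^2|s_h]\le\|V_{\mathcal S}(m,\cdot)\|^2_{\Sigma_{\mathcal F,h}^{-1}},\qquad\|V_{\mathcal F}\|_\infty\le HC_{\mathcal F}.$$

Suppose, as in Theorem 2, that the scale of the classes is comparable to that of the FDVF they contain. The first inequality then shows that $L_2$ outcome coverage is enough on its own. Neither $L_\infty$ outcome coverage nor the regularity assumption that accompanies the $L_2$ version in Zhang and Jiang (2024) is needed. The second inequality, with Proposition 3, gives a polynomial guarantee for every history-dependent target under uniform coverage.

This does not contradict the hardness result of Zhang and Jiang (2025), because our estimator queries $\pi_e$ on histories outside the data. Theorem 6 shows that such queries remove the hardness without a model class.

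**Example 2.** Suppose a step has two states, with values $0$ and $1$. The future discloses the state with probability $\gamma$ and is otherwise uninformative. Every FDVF has range at least $1/(2\gamma)$, while $\mathbf 1\{\text{state 1 is disclosed}\}/\gamma$ has second moment at most $1/\gamma$. At this step, second moments replace $\gamma^{-2}$ by $\gamma^{-1}$.

## 5 Effective Weights and Maximum Likelihood

Two other kinds of function class remove the term $\log|\mathcal M|$, and with it all explicit dependence on $O$. The proofs are in Appendix D.

### 5.1 Effective Weights for Targets with Memory

We extend the effective history weights of Zhang and Jiang (2024) so that one logged history can spread its weight over many memories.

**Definition 3.** A function $w^\star(\tau_h,m)$ is an *effective weight* if $\mathbb E_b[w^\star(\tau_h,m)\mathbf b(\tau_h)]=\mathbf d_h(m)$ for all $h$ and $m$.

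Given a finite class $\mathcal W$, let $\widehat V=\arg\min_{V\in\mathcal V}\max_{w\in\mathcal W}|\mathrm{MoM}[\phi(V,w)]|$ and $\widehat J=\mathrm{MoM}[\widehat V(m_1,f_1)]$. Here $|\mathcal W|$ replaces $|\Xi||\mathcal M|$ in the definition of $K$, and $C_\Xi$ is dropped from $B$ and $\sigma$.

**Theorem 8.** Under Assumption 4, there is an effective weight with $\mathbb E_b|w^\star|_h^2\le C_{\mathcal H}$ for all $h$. Suppose Assumption 2 holds and $\mathcal W$ contains an effective weight. Let $C_{\mathcal W}=\max_{w\in\mathcal W,h}\mathbb E_b|w|_h^2$. With probability at least $1-\delta$,
$$|\widehat J-J(\pi_e)|\le c\,\nu\sqrt{HC_{\mathcal W}\log(|\mathcal V||\mathcal W|/\delta)/n}.$$

### 5.2 A Sharper Guarantee for Maximum Likelihood

Let $\mathcal P$ be a finite class of POMDPs that contains the true one and shares its observations, actions and rewards. Let $\widehat P\in\mathcal P$ maximize the likelihood of the data.

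**Theorem 9.** With probability at least $1-\delta$, the following holds for all targets simultaneously. If $\pi_e$ has an FDVF in $\widehat P$ bounded by some $B\ge1$, then
$$|J_{\widehat P}(\pi_e)-J(\pi_e)|\le cB\sqrt{H(H+C_\mu)\,C_{\mathcal H}\log(|\mathcal P|/\delta)/n},$$
where $C_{\mathcal H}$ is computed in the true POMDP.

Zhang and Jiang (2025) first discard the models that violate $\|\Sigma_{\mathcal F,h}^{-1}\|_1\le C_{\mathcal F}$. For that algorithm, Propositions 3 and 7 give the error bound
$$cH^{3/2}C_{\mathcal F}\sqrt{(H+C_{\mathcal A})\,C_{\rm unif}\log(|\mathcal P|/\delta)/n}.$$
Their Theorem 5 is stated with a ratio that depends on the fitted model, which they bound by $C_{\mathcal A}C_{\rm unif}$. In terms of coverage it gives $cH^2C_{\mathcal F}^2C_{\mathcal A}C_{\rm unif}\sqrt{\log(|\mathcal P|/\delta)/n}$.

## 6 A Nearly Matching Lower Bound

We now complete the answer to Q3 by showing that both terms of $H+C_\mu$ are needed.

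**Theorem 10.** Let $C_\mu\ge2$, $C\ge36$ and $B_0\ge6H$ satisfy $CB_0^2\le2^{H/8}$. Let $n\ge1$ and $\delta\le1/8$. There are two POMDPs, common memoryless policies, and common classes with $|\mathcal V|\le2$ and $|\Xi|\le4$ with the following properties.

1. Both POMDPs satisfy Assumptions 1–4 with $\epsilon_\Xi=0$, $C_{\mathcal H}\le C$ and $B\le B_0$.
2. For every estimator, in one of the two POMDPs, with probability greater than $\delta$,
$$|\widehat J-J(\pi_e)|\ge c\min\Bigg\{H,\ B_0\sqrt{\frac{H\,(H/\log^2H+C_\mu)\,C\log(1/\delta)}{n}}\Bigg\}.$$

In this range, and for classes of constant size, Theorem 6 is optimal up to a factor $\log H$ in error. It is optimal up to a constant when $C_\mu\ge H$. Some upper limit on $CB_0^2$ is necessary, since otherwise importance sampling would violate the bound.

The proof is in Appendix E. The target carries a hidden bit through $\Theta(H)$ steps, and the two models differ in how fast this bit decays. A logged episode contains about $H/C_\mu$ short experiments on the decay rate, which accounts for the term $C_\mu$.

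To obtain the term $H/\log^2H$, we add a random effect that is shared by all experiments in an episode and imitates a change in the decay rate. The effect is a product $XY$. The state forgets $X$ after the first step, and $Y$ is drawn only when the experiments are read out. This keeps both belief coverage and the FDVF bounded.

## 7 Conclusion and Future Work

With memoryless logging, a target's memory need not be covered by the data. It is enough to cover the latent states and to test residuals at counterfactual memories.

Several questions remain open. Our results are statistical, and the maximization over $\mathcal M$ may be expensive. The lower bound leaves a logarithmic gap and does not address the term $\log(|\mathcal V||\Xi||\mathcal M|)$. It also uses exponentially many latent states, so a better dependence on $H$ may be possible when $S$ is small. Finally, our analysis needs a memoryless $\pi_b$. Some restriction on $\pi_b$ is necessary (Jajoo, 2026; Luo et al., 2026), but we do not know the weakest one.

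## References

- A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
- Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.
- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- G. Lecué, M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 2020.
- Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*, 2018.
- Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, C. Chen. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.
- D. Precup, R. Sutton, S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
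- R. Toro Icarte, T. Klassen, R. Valenzano, S. McIlraith. Reward machines: exploiting reward function structure in reinforcement learning. *JAIR*, 2022.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.
- Y. Zhang, N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. *NeurIPS*, 2024. arXiv:2402.14703.
- Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025. arXiv:2503.01134.
- Y. Zhu, Y. Lu. A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191, 2026.

## Appendix A: Related Literature

**OPE in POMDPs.** Hu and Wager (2023) obtain minimax rates under mixing and overlap, which are different assumptions from ours. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for history-dependent logging. Their constructions, like ours, have a target that preserves a hidden bit and a logger that resets it.

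Luo et al. also prove a Hellinger-based guarantee for maximum likelihood that depends on second moments. It allows history-dependent logging. It requires a memoryless target and value representations that are valid in every candidate model, and its sample size scales with $C_{\mathcal A}^2C_{\rm unif}^2$.

**Tools.** The minimax form of the Bellman loss goes back to Antos et al. (2008). Replaying one transition at all states of a known automaton is the counterfactual-experience idea used for reward machines by Toro Icarte et al. (2022). Minimax median-of-means estimators are studied by Lecué and Lerasle (2020). Zhang and Jiang (2024) suggest median-of-means for heavy-tailed history weights, while keeping the value functions bounded.

## Appendix B: Proof of Lemma 1

Let $v_h(m,s)=\mathbb E_b[V(m,f_h)|s_h=s]$. Since $\pi_b$ is memoryless, $f_{h+1}$ is independent of everything earlier given $s_{h+1}$. The factor $\mu$ changes the law of $a_h$ to $\pi_e(\cdot|m,o_h)$. Therefore
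$$(\mathcal BV)(m,s)=\mathbb E_{\pi_e}[r_h+v_{h+1}(m_{h+1},s_{h+1})\mid m_h=m,s_h=s]-v_h(m,s).$$
For an FDVF, $v=V_{\mathcal S}$, and this vanishes by the Bellman equation of the Markov chain $(m_h,s_h)$. For general $V$, average over $(m_h,s_h)$ under $\pi_e$ and sum over $h$. The $v$ terms telescope, which gives the displayed identity.

For fixed $m$, the variable $G_h^V(m)$ is a function of $f_h$, which is independent of $\tau_h$ given $s_h$. This gives the formula for $g_{V,\mathbf m}$. ∎

## Appendix C: Proofs for Section 4

In C.1 and C.2 we write $\Sigma=\Sigma_{\mathcal H,h}$.

### C.1 Proof of Proposition 3

The memoryless case is the definition. Since $\|\mathbf 1\|_\Sigma=1$, we have
$$\|\mathbf d_h(m)\|_1\le\|\mathbf d_h(m)\|_{\Sigma^{-1}}\le\lambda_{\min}(\Sigma)^{-1/2}\|\mathbf d_h(m)\|_1 .$$
As $\sum_m\|\mathbf d_h(m)\|_1=1$, this gives $1\le C_{\mathcal H}\le C_{\rm unif}$.

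Let $w$ be feasible for $C_{\rm aug}$. The triangle inequality and Cauchy–Schwarz give
$$\sum_m\|\mathbf d_h(m)\|_{\Sigma^{-1}}\le\mathbb E_b\big[|w|\,\|\mathbf b(\tau_h)\|_{\Sigma^{-1}}\big]\le\sqrt{\mathbb E_b[w^2]\operatorname{rank}\Sigma}.$$
Hence $C_{\mathcal H}\le S\,C_{\rm aug}$. ∎

### C.2 Proof of Lemma 4

Let $m_h^*$ maximize $\|\mathcal BV(m,\cdot)\|_\Sigma$ over $\mathcal M_h$, and call the maximum $e_h$. By Lemma 1, the error is at most
$$\sum_h\sum_m\|\mathbf d_h(m)\|_{\Sigma^{-1}}\,e_h\le\sqrt{HC_{\mathcal H}\textstyle\sum_he_h^2}.$$
The same lemma gives $\sum_he_h^2=\|g_{V,\mathbf m^*}\|^2$. ∎

### C.3 Proof of Lemma 5

Let $p_h(m)=|w(\tau_h,m)|/|w|_h$, taken uniform if $|w|_h=0$. Write $\mu_h(m)=\mu(m,o_h,a_h)$ and $\bar\mu_h=\sum_mp_h(m)\mu_h(m)$. Then $\bar\mu_h$ is a function of $\tau_{h+1}$, and
$$0\le\bar\mu_h\le C_\mu,\qquad\mathbb E_b[\bar\mu_h|\tau_h]=1,\qquad\mathbb E_b[\bar\mu_h^2|\tau_h]\le C_\mu .$$

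**Part 1.** Pointwise,
$$|\phi|\le2B\sum_h|w|_h(1+\bar\mu_h)=2B\Big(2\sum_h|w|_h+\sum_h|w|_h(\bar\mu_h-1)\Big).$$
By Cauchy–Schwarz, $\sum_h|w|_h$ has $L_2$ norm at most $\sqrt H\|w\|$. The second sum consists of martingale differences, so its $L_2$ norm is at most $\sqrt{C_\mu}\|w\|$. The claim follows from $(2\sqrt H+\sqrt{C_\mu})^2\le5(H+C_\mu)$.

**Part 2.** Part 1 handles the first term in the definition of $\nu^2$. For the second, put $V'_h(m)=V(\mathsf U(m,o_h,a_h),f_{h+1})$. Cauchy–Schwarz with weights $p_h(m)\mu_h(m)$ and $p_h(m)$ gives $\phi^2\le\Gamma\Psi$, where
$$\Gamma=\sum_h(1+\bar\mu_h),\qquad \Psi=\sum_h|w|_h^2\sum_mp_h(m)\Big[\mu_h(m)\big(r_h+V'_h(m)\big)^2+V(m,f_h)^2\Big].$$
Given $(\tau_{h+1},s_{h+1})$, the first square has mean at most $(1+\sigma)^2\le4\sigma^2$. Given $(\tau_h,s_h)$, the second has mean at most $\sigma^2$. Hence $\mathbb E_b\Psi\le5\sigma^2\|w\|^2$.

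Since $e^x\le1+2x$ on $[0,1]$, iterated conditioning gives $\mathbb E_b\exp(\sum_h\bar\mu_h/C_\mu)\le e^{2H/C_\mu}$. Thus $\Pr(\Gamma>3H+C_\mu t)\le e^{-t}$ for $t\ge0$.

Let $\Lambda=3H+C_\mu\min\{H,\log(en)\}$. If the minimum is $H$, then $\Gamma\le\Lambda$ always. Otherwise, integrating the tail gives
$$\mathbb E_b[\Gamma\mathbf 1\{\Gamma>\Lambda\}]\le(\Lambda+C_\mu)/(en)\le\Lambda/n .$$
In both cases,
$$\mathbb E_b[\phi^2\mathbf 1\{\Gamma\le\Lambda\}]\le\Lambda\,\mathbb E_b\Psi,\qquad\mathbb E_b[|\phi|\mathbf 1\{\Gamma>\Lambda\}]\le\sqrt{\Lambda\,\mathbb E_b\Psi/n}.$$
Split $\phi$ into these two parts. Bound the deviation of the first by its variance, and that of the second by twice its absolute mean. This gives $\mathbb E|\bar\phi-\mathbb E_b\phi|\le3\sqrt{\Lambda\,\mathbb E_b\Psi/N}$. ∎

### C.4 Proof of Theorem 6

**Concentration.** Suppose the block average of a statistic $W$ has mean absolute deviation at most $a$. By Markov's inequality, each block deviates by more than $4a$ with probability at most $1/4$. Hoeffding's inequality then gives
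$$\Pr\big(|\mathrm{MoM}[W]-\mathbb E_bW|>4a\big)\le e^{-K/8}.\tag{1}$$

Let $\mathcal L(V,\xi,\mathbf m)$ be the sum inside the estimator. It equals $\phi(V,w)-Q/2$, with $w(\tau_h,m)=\xi(\tau_h)\mathbf 1\{m=m_h\}$ and $Q=\sum_h\xi(\tau_h)^2$. In the inner product of $\|\cdot\|$, its mean is
$$\mathbb E_b\mathcal L=\langle\xi,g_{V,\mathbf m}\rangle-\tfrac12\|\xi\|^2 .$$
We have $\|w\|=\|\xi\|$ and $\mathbb E_bQ^2\le HC_\Xi^2\|\xi\|^2\le\nu^2\|\xi\|^2$. Apply Lemma 5, (1) and a union bound. With probability at least $1-\delta$, for all $V,\xi,\mathbf m$,
$$|\mathrm{MoM}[\mathcal L]-\mathbb E_b\mathcal L|\le\rho\|\xi\|,\qquad|\mathrm{MoM}[V(m_1,f_1)]-\mathbb E_bV(m_1,f_1)|\le\rho,$$
where $\rho=c\nu/\sqrt N$. We work on this event.

**The minimizer.** An FDVF has $g_{V_{\mathcal F},\mathbf m}=0$, so its objective is at most $\max_{x}(\rho x-x^2/2)=\rho^2/2$. The objective of $\widehat V$ is no larger.

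Fix $\mathbf m$, put $\epsilon'=\sqrt H\epsilon_\Xi$, and choose $\xi\in\Xi$ within $\epsilon'$ of $g=g_{\widehat V,\mathbf m}$. Then
$$\tfrac12\rho^2\ge\langle\xi,g\rangle-\tfrac12\|\xi\|^2-\rho\|\xi\|\ge\tfrac12\|\xi\|^2-(\epsilon'+\rho)\|\xi\| .$$
It follows that $\|\xi\|\le2\epsilon'+3\rho$, and so $\|g\|\le3(\epsilon'+\rho)$.

This holds for every $\mathbf m$. Lemma 4 now gives
$$|\widehat J-J(\pi_e)|\le3\sqrt{HC_{\mathcal H}}(\epsilon'+\rho)+\rho .$$
The theorem follows from $C_{\mathcal H}\ge1$ and $N\ge n/(2K)$. ∎

### C.5 Proof of Proposition 7

Let $x=\Sigma_{\mathcal F,h}^{-1}V_{\mathcal S}(m,\cdot)$. Then $\sum_f\mathbf u(f)V_{\mathcal F}(m,f)=\Sigma_{\mathcal F,h}x=V_{\mathcal S}(m,\cdot)$, so $V_{\mathcal F}$ is an FDVF.

Each entry of $\mathbf u(f)$ is at most $Z(f)$. Each conditional second moment is therefore at most $\sum_fZ(f)V_{\mathcal F}(m,f)^2=x^\top\Sigma_{\mathcal F,h}x$.

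Finally, $\mathbf u(f)/Z(f)$ is a probability vector and $\Sigma_{\mathcal F,h}$ is symmetric. Hence $|V_{\mathcal F}|\le\|x\|_\infty\le HC_{\mathcal F}$. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 8

Under Assumption 4, $\mathbf d_h(m)$ lies in the range of $\Sigma_{\mathcal H,h}$. So $w^\star(\tau_h,m)=\mathbf b(\tau_h)^\top\Sigma_{\mathcal H,h}^\dagger\mathbf d_h(m)$ is an effective weight. For fixed $m$, its $L_2$ norm is $\|\mathbf d_h(m)\|_{\Sigma_{\mathcal H,h}^{-1}}$. Minkowski's inequality gives $\mathbb E_b|w^\star|_h^2\le C_{\mathcal H}$.

By Lemma 1, $\mathbb E_b\phi(V_{\mathcal F},w)=0$ for every $w$. The same lemma shows that every effective weight satisfies
$$\mathbb E_b\phi(V,w^\star)=J(\pi_e)-\mathbb E_bV(m_1,f_1).$$

Let $\rho'=c\nu\sqrt{HC_{\mathcal W}/N}$. Note that $C_{\mathcal W}\ge1$, because $\mathbb E_b\sum_mw^\star(\tau_h,m)=1$. By Lemma 5 and (1), with probability at least $1-\delta$, all estimates $\mathrm{MoM}[\phi(V,w)]$ and $\mathrm{MoM}[V(m_1,f_1)]$ are within $\rho'$ of their means.

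On this event the objective of $V_{\mathcal F}$, and hence of $\widehat V$, is at most $\rho'$. So $|\mathbb E_b\phi(\widehat V,w^\star)|\le2\rho'$ for the effective weight in $\mathcal W$, and $|\widehat J-J(\pi_e)|\le3\rho'$. ∎

### D.2 Proof of Theorem 9

Identify each model with the law of its logged episode, and let $P^\star$ be the true law. Apply Markov's inequality to the square root of the likelihood ratio. A model $P$ has likelihood at least that of $P^\star$ with probability at most $(1-D^2(P,P^\star)/2)^n$. By a union bound, with probability at least $1-\delta$,
$$D^2:=D^2(\widehat P,P^\star)\le2\log(|\mathcal P|/\delta)/n .$$
The rest of the proof is deterministic, so it applies to all targets at once.

Write $\widehat{\mathbb E}$ for expectation under $\widehat P$. For any function $\psi$, Cauchy–Schwarz gives
$$(\mathbb E_b\psi-\widehat{\mathbb E}\psi)^2\le2D^2(\mathbb E_b\psi^2+\widehat{\mathbb E}\psi^2).\tag{2}$$

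Let $V$ be the given FDVF in $\widehat P$. Fix $\mathbf m$, and let $g=g_{V,\mathbf m}$ be its residual in the true POMDP, so that $|g|\le3B$. Put
$$\phi=\sum_hg(\tau_h)G_h^V(m_h),\qquad Q=\sum_hg(\tau_h)^2,\qquad x=\|g\|^2,\qquad y=B^2(H+C_\mu)D^2 .$$
Then $\mathbb E_b\phi=\mathbb E_bQ=x$. Lemma 1, applied in $\widehat P$, gives $\widehat{\mathbb E}\phi=0$.

Pointwise, $\widehat P\le2P^\star+2(\sqrt{\widehat P}-\sqrt{P^\star})^2$ and $Q\le9HB^2$. Hence $\widehat{\mathbb E}Q\le2x+18y$. Apply (2) to $\phi$, and use Lemma 5(1) in each of the two POMDPs:
$$x^2\le40y\,(3x+18y).$$
This implies $x\le126y$.

By Lemma 4, $|J(\pi_e)-\mathbb E_bV(m_1,f_1)|\le\sqrt{126HC_{\mathcal H}\,y}$. By (2), $\mathbb E_bV(m_1,f_1)$ is within $2BD$ of $\widehat{\mathbb E}V(m_1,f_1)=J_{\widehat P}(\pi_e)$. ∎

Zhang and Jiang (2025) assume coverage only for $h<H$ and use rewards $R(o_h)$. In that setting, take $V(m,f_H)=r_H$. Its residual at step $H$ vanishes in every model, so the proof of Lemma 4 needs no coverage at that step. The comparison in Section 5.2 therefore holds under their assumptions.

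## Appendix E: Proof of Theorem 10

The hypotheses imply $H\ge16$. Set
$$k=\lfloor H/8\rfloor,\quad T=3k,\quad H'=H-T-2\ge H/2,\quad L=\lceil\log_2H\rceil,$$
$$q=1/C_\mu\le\tfrac12,\qquad\alpha=36/C\le1,\qquad\gamma=3H/B_0\le\tfrac12 .$$
A parameter $\eta\in(0,1/k]$ is chosen in E.4. A *sign* is a $\{\pm1\}$-valued random variable. Define
$$\kappa(\ell)=\frac{1-(1-\eta)^{\min\{\ell,L\}}}{L\eta}\in[0,1].$$

### E.1 Construction

The models are indexed by $\theta\in\{0,1\}$. We number the first $T+1$ steps by $t=0,\dots,T$, and call step $t$ *active* if $k<t\le2k$. Let $\lambda_t=1-\theta\eta$ at active steps and $\lambda_t=1$ otherwise.

The actions are *keep* and *swap*. In steps $0,\dots,T$, the target always keeps, and the logger keeps independently with probability $q$. Afterwards the policies agree and actions have no effect. Assumption 1 therefore holds.

A *token* consists of a type, *signal* or *decoy*, and a bit in $\{\pm1\}$. A *standard* token is a signal with probability $2/3$ and has an independent uniform bit. Let $\chi$ equal the bit for a signal and $0$ for a decoy.

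**Step $0$.** The initial state contains the following.

- Independent standard tokens in cells $0,\dots,T$.
- An independent uniform sign $X$.
- An independent gate, which is *open* with probability $\alpha$.
- A hint $u_j$ for each cell $j$. For a signal, $u_j$ is its bit or $0$, according to an independent fair coin. For a decoy, $u_j$ is $X$ times its bit.

The observation is $(u_0,\dots,u_T)$ if the gate is open, and blank otherwise. *Keep* loads a *planted* signal with bit $+1$ into a register. *Swap* loads the token of cell $0$ into the register.

The next state consists only of cells $1,\dots,T$, the register, and a counter set to $0$. In particular, it retains neither $X$, the gate, nor the hints.

**Steps $t=1,\dots,T$.** The observations are blank.

- *Keep* overwrites cell $t$ with a fresh standard token. If the register holds a signal, its bit is multiplied by an independent sign of mean $\lambda_t$. If it holds a decoy and $t$ is active, the counter increases by one.
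- *Swap* exchanges the tokens in the register and in cell $t$. If the token leaving the register is a decoy, its bit is multiplied by an independent sign of mean $\kappa(\text{counter})$. The counter is then reset to $0$.

**Read-out.** At the next step, the emission draws $Y$ from the density $p(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. It outputs conditionally independent signs $y_1,\dots,y_T$. The mean of $y_t$ is $\gamma$ times the bit in cell $t$ for a signal, and $Y$ times that bit for a decoy. The variable $Y$ is integrated out, so all spaces are finite.

**Rewards.** The state then becomes a sign $z$ of mean $\chi(\text{register})/2$. It stays fixed and is observed during the last $H'$ steps, each of which pays $(1+z)/2$. All earlier rewards are zero.

The target's value is $J_\theta=\frac{H'}2+\frac{H'}4(1-\theta\eta)^k$. Since $k\eta\le1$,
$$J_0-J_1\ge Hk\eta/16.\tag{3}$$

### E.2 Verifying the Assumptions

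**FDVF.** At step $t\in\{1,\dots,T\}$, the latent value is $\frac{H'}2+\frac{H'}4\chi(\text{register})\prod_{j\ge t}\lambda_j$. Cell $t$ does not change after step $t$, and $\mathbb EY=0$. So, given the state and $a_t=\text{swap}$, the mean of $y_t$ is $\gamma\chi(\text{register})$. An FDVF at this step is therefore
$$V^\theta=\frac{H'}2+\frac{H'}4\Big(\prod_{j\ge t}\lambda_j\Big)\frac{\mathbf 1\{a_t=\text{swap}\}\,y_t}{\gamma(1-q)} .$$
At step $0$ use the constant $J_\theta$. From the read-out onward use the sum of the remaining rewards. Then $\|V^\theta\|_\infty\le H/\gamma$.

Let $\mathcal V=\{V^0,V^1\}$. Let $\Xi$ consist of the residuals $g$ of these two functions in the two models. Then $C_\Xi\le2H/\gamma+1\le B_0$. Assumptions 2 and 3 hold with $\epsilon_\Xi=0$ and $B\le B_0$.

**Belief coverage.** Suppose a weight satisfies $\mathbb E_b[w(\tau_h)\mathbf b(\tau_h)]=\mathbf d_h$. Cauchy–Schwarz then gives $\|\mathbf d_h\|^2_{\Sigma_{\mathcal H,h}^{-1}}\le\mathbb E_bw^2$. It thus suffices to find such weights with $\mathbb E_bw^2\le C$. At step $0$ take $w=1$.

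Consider the state entering step $t\in\{1,\dots,T+1\}$, where $T+1$ denotes the read-out. Under $\pi_e$, the cells are independent standard tokens and the counter is $0$. The register is an independent signal whose bit has mean $\beta=\prod_{j<t}\lambda_j$.

Let $F$ be the event that the gate is open and $a_0=a_{t-1}=\text{swap}$. Take
$$w=\frac{\mathbf 1_F}{\Pr_{\pi_b}(F)}\cdot3\big(\mathbf 1\{u_{t-1}=0\}+\beta u_{t-1}\big).$$
Condition on $F$ and on the past actions. The register holds the original token of cell $t-1$, and the counter is $0$. The cells hold distinct other tokens, none of them planted. Their bits have only been multiplied by signs independent of those bits. The cells are therefore independent standard tokens, and are independent of the register and $u_{t-1}$.

It remains to check the weighted law of the register. A signal with bit $x$ receives mass $3(\frac16+\frac{\beta x}6)=\frac{1+\beta x}2$. A decoy with bit $x$ receives mass $\frac{\beta x}2\,\mathbb EX=0$. This is the target law.

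Finally, $\mathbb E_bw^2\le9/\Pr_{\pi_b}(F)\le36/\alpha=C$. The weight for $t=T+1$ also works at all later steps, because the policies then agree.

### E.3 Distance between the Logged Laws

We use the following standard facts (Tsybakov, 2009, Chapter 2). The distance $D$ is a metric and does not increase under a Markov kernel. Its square is jointly convex, and is subadditive over independent coordinates. In addition, a direct calculation shows that two signs with means $a,a'\in[-\frac12,\frac12]$ have $D^2\le(a-a')^2$.

Let $\omega$ consist of the first observation and all the actions. Its law does not depend on $\theta$. Thus $D^2(P_0,P_1)=\mathbb E[D_\omega^2]$, where $D_\omega$ is the distance between the two conditional laws of $(y_1,\dots,y_T,z)$.

Let $E$ be the event that there is no swap in steps $0,\dots,k$, or no swap in steps $2k+1,\dots,3k$. Then $\Pr(E)\le2q^k$.

**On $E$.** Condition further on the initial state, the fresh tokens and $Y$. The outputs become independent signs with means in $[-\frac12,\frac12]$. Between the two models, each mean changes by at most $\eta$ times the number of active keeps that its token underwent. These numbers sum to at most $k$, so $D_\omega^2\le k^2\eta^2$.

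**Off $E$.** Neither the planted token nor the final register token undergoes an active keep. Given $(\omega,X,Y)$, the outputs are independent, because they come from distinct independent tokens.

- A fresh token gives mean $0$, and the planted token gives mean $\gamma$.
- If the gate is closed, every other output has mean $0$. Hence $D_\omega=0$.
- If the gate is open and $u_j=0$, token $j$ is a signal with a uniform bit.
- If the gate is open and $u_j\ne0$, token $j$ is equally likely to be a signal with bit $u_j$ or a decoy with bit $Xu_j$.

Suppose the gate is open. If the last swap is at step $j$, then $z$ has mean $u_j/4$ in both models. Call a pair of consecutive swaps $j<t$ a *run*, and let $\ell$ be the number of active steps strictly between them. For such a run,
$$\mathbb E[y_t\mid\omega,X,Y]=\frac{u_j}2\Big(\gamma(1-\theta\eta)^\ell+\zeta\,\kappa(\ell)\Big),\qquad\zeta=XY.\tag{4}$$
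Since $Y$ is symmetric, $\zeta$ has density $p$ and is independent of $\omega$. We bound $D_\omega$ in two ways.

*First bound.* Conditioning on $\zeta$ gives $D_\omega^2\le\gamma^2\eta^2\sum_{\rm runs}\ell^2$.

*Second bound.* Let $P'$ be the conditional law obtained from model $1$ by replacing $(1-\eta)^\ell$ in (4) with $(1-\eta)^{\min\{\ell,L\}}$. Conditioning on $\zeta$ shows that its squared distance from model $1$ is at most $\gamma^2\eta^2\sum_{\rm runs}(\ell-L)_+^2$.

By the definition of $\kappa$,
$$\gamma(1-\eta)^{\min\{\ell,L\}}+\zeta\kappa(\ell)=\gamma+(\zeta-\gamma L\eta)\,\kappa(\ell)\qquad\text{for every }\ell .$$
Thus $P'$ and model $0$ arise by applying the same kernel to $\zeta-\gamma L\eta$ and to $\zeta$. Shifting $p$ by $\Delta$ costs squared distance at most $\Delta^2\int((\sqrt p)')^2=\pi^2\Delta^2$. The triangle inequality gives
$$D_\omega^2\le2\gamma^2\eta^2\Big(\pi^2L^2+\sum_{\rm runs}(\ell-L)_+^2\Big).$$

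**Averaging.** A run starting at a given step has $\ell=i$ with probability at most $q^i$. There are at most $H$ starting steps, and $\sum_ii^2q^i\le12q$. Therefore
$$\mathbb E\sum_{\rm runs}\ell^2\le12Hq,\qquad\mathbb E\sum_{\rm runs}(\ell-L)_+^2\le12Hq^{L+1}\le6 .$$
The gate is independent of the actions, so
$$D^2(P_0,P_1)\le c\,\alpha\gamma^2\eta^2\min\{Hq,L^2\}+2q^kk^2\eta^2 .$$
The hypothesis $CB_0^2\le2^{H/8}$ gives $q^{k-1}\le4/(CB_0^2)$. Hence $2q^kk^2\le\alpha\gamma^2q$, and the last term is absorbed by the first. For an absolute constant $c_1$, we obtain
$$D^2(P_0,P_1)\le I\eta^2,\qquad I=\frac{c_1H^2}{CB_0^2}\min\Big\{\frac H{C_\mu},L^2\Big\}.$$

### E.4 Testing

Take $\eta=c_2\min\{1/k,\sqrt{\log(1/\delta)/(nI)}\}$ for a small absolute constant $c_2\le1/3$. Since $I\le c_1L^2$ and $L\le ck$, we can ensure $D^2(P_0,P_1)\le1$.

By Le Cam's inequality, the two error probabilities of any test based on $n$ episodes sum to at least
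$$\tfrac12\big(1-D^2(P_0,P_1)/2\big)^{2n}\ge\tfrac12e^{-2nI\eta^2}\ge\tfrac12\delta^{2/9}>2\delta,$$
where the last step uses $\delta\le1/8$.

An estimate with error less than $(J_0-J_1)/2$ identifies $\theta$. So in one of the two models, with probability greater than $\delta$, the error is at least $(J_0-J_1)/2$. By (3), this is at least
$$\frac{Hk\eta}{32}\ge c\min\Bigg\{H,\ H^2\sqrt{\frac{\log(1/\delta)}{nI}}\Bigg\}.$$
Finally, $H^4/I\ge c\,CB_0^2\,H\,(C_\mu+H/\log^2H)$, which completes the proof. ∎
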